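# The Discrete CEO Problem with a Hidden Source: Tight Bounds at the Centralized Minimum Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yachongka, Yagi, and Ochiai found the rate-distortion-leakage region of the two-agent Chief Executive Officer (CEO) problem under log-loss when the eavesdropper has no side information. For a general distortion measure, their bounds do not meet. We determine the part of the region where the leakage equals that of the best centralized encoder. We assume finite alphabets and a hidden source, meaning that no agent can compute a nonconstant function of a source letter without error. The number of agents and the distortion measure are arbitrary.

Berger–Tung coding is optimal at this leakage level in two models: total per-link leakage without side information, and joint leakage with side information that can confuse any two source letters. Both results follow from a new outer bound whose gap to the inner bound vanishes with the excess leakage. For binary reconstructions and strictly positive observation channels, we also settle per-link leakage with such side information at this level, and time division is optimal there. An example shows that the hidden-source assumption cannot be dropped, and that the inner bound can fail above this level.

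**Index Terms**—Berger–Tung bound, CEO problem, joint leakage, outer bound, strong data processing.

## I. Introduction

In the CEO problem [1], several agents observe a source through independent noisy channels. Each describes its observation separately to a decoder, which must reproduce the source within a given distortion. When the links can be overheard, the descriptions also inform an eavesdropper (Eve). Part of this leakage is unavoidable, since even one encoder holding all the observations would have to reveal enough for the reproduction. This paper asks when separate agents can keep the leakage at that level, and which rates they need to do so.

### A. Related Works

The standard inner bound is due to Berger and Tung [2], [3]. It is tight for lossless reproduction [4], for the quadratic Gaussian problem [5], [6], and under logarithmic loss (log-loss) [7]. Wagner and Anantharam [8] gave a general outer bound and used it to find the sum rate of the binary erasure problem. Wagner, Kelly, and Altuğ [9] used common components to show that Berger–Tung coding is not optimal in general. Codes for the binary CEO problem are studied in [10].

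Secrecy and privacy constraints were studied for multiterminal source coding in [11] and for remote source coding in [12]. Naghibi, Salimi, and Skoglund [13] bounded the region of the CEO problem in which Eve has side information (SI) and taps one link.

The closest work is that of Yachongka, Yagi, and Ochiai [14]. For two agents, they give bounds for a general distortion measure and the exact region for log-loss without SI at Eve. They propose joint leakage, more agents, and Hamming distortion as topics for further study.

### B. Motivations

Under log-loss without SI, a centralized encoder leaks $H(X)-D$ at distortion $D$. The exact region in [14] is generated by tuples whose total leakage has precisely this value. Tightness could therefore come from the special form of the loss, or from the absence of excess leakage. We show that, for a hidden source, the absence of excess leakage is enough. This parallels Ahlswede's solution of the multiple description problem without excess rate [15].

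The usual converse does not give this result. The arguments of [7], [8], [14] take a whole message as an auxiliary variable and condition on all source letters but one. The Markov structure is then correct, but the auxiliary variables can be far too informative. For example, a Slepian–Wolf hash of an observation $Y^n$ at a rate just above $H(Y|X)$ leaks almost nothing. Yet the hash and all source letters but one reveal $Y^n$. We need auxiliary variables that discard such content and keep what the decoder uses.

### C. Main Contributions

We consider finite alphabets and any number of agents. The first three results assume that the source is hidden and that Eve's channel can confuse any two source letters.

- We prove an outer bound for a general distortion measure, with an error term that vanishes as the joint leakage approaches the centralized minimum (Theorem 1).
- At this minimum, we characterize the region for per-link leakage without SI and for joint leakage with SI (Theorem 2).
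- For binary reconstructions and strictly positive observation channels, we also characterize the per-link region with SI at this minimum (Theorem 3). It has a closed form in the binary symmetric case (Corollary 1).
- We give an example showing that Theorem 2 can fail if the source is not hidden or if excess leakage is allowed (Proposition 2).

Logarithms are to base two, and $[i:j]=\{i,\dots,j\}$. We write $X_i^j=(X_i,\dots,X_j)$, $X^j=X_1^j$, and $X^{n\setminus i}=(X^{i-1},X_{i+1}^n)$. The set of agents is $\mathcal M=[1:m]$. For $\mathcal S\subseteq\mathcal M$, we write $U_{\mathcal S}=(U_k:k\in\mathcal S)$ and $U=U_{\mathcal M}$, and likewise for other variables indexed by agents. The binary entropy function is $h$, and $p*q=p(1-q)+q(1-p)$.

Section II formulates the problem. Section III states the outer bound, Section IV gives its consequences, and Section V concludes. The detailed proofs are in the appendices.

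## II. System Model and Problem Formulation

### A. System Model

The source $X$, the observations $Y_k$, and Eve's SI $Z$ are i.i.d. over time with distribution
$$P_XP_{Z|X}\prod_{k=1}^mP_{Y_k|X}.\tag{1}$$
Their alphabets are finite, and every letter has positive probability. A constant $Z$ means that Eve has no SI. Agent $k$ sends $J_k=f_k(Y_k^n)\in\mathcal J_k$, and the decoder computes $\hat X^n$ from $J$.

The distortion measure is either any $d:\mathcal X\times\hat{\mathcal X}\to\mathbb R_+$ with $\hat{\mathcal X}$ finite, or the log-loss. Let
$$\mathsf D(X|V)=\min_{\hat x(\cdot)}\mathbb E\,d(X,\hat x(V)),$$
which equals $H(X|V)$ for the log-loss. There is a constant $c_d$ such that
$$0\le \mathsf D(X|V)-\mathsf D(X|V,V')\le c_d\sqrt{I(X;V'|V)}.\tag{2}$$
For finite $\hat{\mathcal X}$, simulate $V'$ from $V$ and apply Pinsker's inequality, which gives $c_d=\max d$. For the log-loss, take $c_d=\sqrt{\log|\mathcal X|}$.

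We use two assumptions.

- **(A1) Hidden source.** For each $k$, no nonconstant function of $X$ equals a function of $Y_k$ with probability one.
- **(A2) Confusable SI.** For all $x,x'$, some $z$ satisfies $P_{Z|X}(z|x)P_{Z|X}(z|x')>0$.

Both hold for strictly positive channels and for erasure channels with positive erasure probability. A constant $Z$ satisfies (A2).

The assumptions enter through two strong data processing inequalities, each with a constant $s<1$. Under (A1), $I(X;V)\le sI(Y_k;V)$ whenever $V-Y_k-X$ and $(X,Y_k)$ is distributed as in (1) [16]. Under (A2), $I(Z;V)\le sI(X;V)$ whenever $V-X-Z$, for every distribution of $X$ [17]. With a common $s$ and $\kappa=1/(1-s)$, these give, respectively,
$$I(X;V)\le\kappa I(Y_k;V|X),\tag{3}$$
$$I(X;V)\le\kappa I(X;V|Z).\tag{4}$$

### B. Problem Formulation

Let $\mathbf R=(R_1,\dots,R_m)$ and $\mathbf L=(L_1,\dots,L_m)$.

**Definition 1.** A nonnegative tuple $(\mathbf R,\mathbf L,L_0,D)$ is achievable if, for every $\delta>0$ and all large $n$, some code satisfies, for all $k$,
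$$\begin{aligned}
\log|\mathcal J_k|&\le n(R_k+\delta)&&\text{(compression)},\\
I(X^n;J_k|Z^n)&\le n(L_k+\delta)&&\text{(per-link leakage)},\\
I(X^n;J|Z^n)&\le n(L_0+\delta)&&\text{(joint leakage)},\\
\textstyle\sum_t\mathbb E\,d(X_t,\hat X_t)&\le n(D+\delta)&&\text{(distortion)}.
\end{aligned}$$
The projections of the achievable set onto $(\mathbf R,\mathbf L,D)$ and $(\mathbf R,L_0,D)$ are denoted by $\mathcal R$ and $\mathcal R_{\rm J}$.

Both regions are closed and convex. For $m=2$, $\mathcal R$ is the region of [14].

**Definition 2.** For $D\ge D_{\min}=\mathsf D(X|Y)$, the centralized minimum leakage is
$$L_{\rm c}(D)=\min\{I(X;V|Z):\ V-Y-(X,Z),\ \mathsf D(X|V)\le D\}.$$

By the support lemma [18, Appendix C], the pairs $(I(X;V|Z),\mathsf D(X|V))$ form a compact convex set. Hence $L_{\rm c}$ is continuous and nonincreasing.

Every achievable tuple has $L_0\ge L_{\rm c}(D)$, by Lemma 2 in Appendix A. It also stays achievable when $L_0$ is replaced by $\sum_kL_k$, by (11). Thus $L_{\rm c}(D)$ bounds both the joint and the total leakage from below. An encoder that sees all of $Y$ attains it, by Proposition 1 below with one agent.

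### C. Relation to Previous Works

A *test system* is a collection $(Q,U_1,\dots,U_m)$ of finite random variables whose conditional distribution given $(X,Y,Z)$ is $P_Q\prod_kP_{U_k|Y_kQ}$. Put $r_k=I(Y_k;U_k|X,Q)$. We consider the following constraints, the first two for all $\mathcal S\subseteq\mathcal M$:
$$\sum_{k\in\mathcal S}(R_k-r_k)\ge I(X;U_{\mathcal S}|U_{\mathcal S^c},Q),\tag{5}$$
$$\sum_{k\in\mathcal S}\min\{R_k-r_k,L_k\}\ge I(X;U_{\mathcal S}|U_{\mathcal S^c},Z,Q),\tag{6}$$
$$L_0\ge I(X;U|Z,Q),\tag{7}$$
$$D\ge\mathsf D(X|U,Q).\tag{8}$$
Constraint (5) is a rewriting of the Berger–Tung condition $\sum_{k\in\mathcal S}R_k\ge I(Y_{\mathcal S};U_{\mathcal S}|U_{\mathcal S^c},Q)$.

**Proposition 1.** Fix a test system.

(a) If $Z$ is constant, then (6) and (8) imply $(\mathbf R,\mathbf L,D)\in\mathcal R$.

(b) For any $Z$, (5), (7), and (8) imply $(\mathbf R,L_0,D)\in\mathcal R_{\rm J}$.

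*Proof:* This is a routine leakage analysis of Berger–Tung codes, included in Appendix B. For $m=2$, part (a) is the inner bound of [13] and [14, Theorem 2] without SI. ∎

The general outer bound in [14, Theorem 3] does not restrict the leakage. Constant $V_1,V_2$ are admissible there, and they make every constraint involving $L_1$ or $L_2$ redundant. We know of no earlier lower bound on the leakage that exceeds $L_{\rm c}(D)$ for a general distortion measure.

## III. Outer Bound for General Distortion Measure

**Theorem 1.** Assume (A1) and (A2). There is a constant $C$, depending only on (1) and $d$, with the following property. Let $G\ge2$ be an integer and put $\epsilon=C(\log G)/G$. If $(\mathbf R,\mathbf L,L_0,D)$ is achievable and
$$L_0<L_{\rm c}(D)+\kappa^{-1}G^{-2G},\tag{9}$$
then some test system satisfies (5)–(7) with the right-hand sides lowered by $\epsilon$, and (8) with the right-hand side lowered by $\sqrt\epsilon$.

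If $L_0=L_{\rm c}(D)$, then some test system satisfies (5)–(8) exactly.

*Proof:* See Appendix A. The idea is to reveal the source outside a random set of positions. Each message is then replaced by the rounded posteriors that it induces on a much smaller subset. For a suitable size of the first set, these posteriors carry almost everything that the message says about the subset. They also have low entropy, so by (3) they say almost nothing about a typical unrevealed letter outside the subset. This allows single-letterization without making the auxiliary variables too informative. ∎

In terms of the excess leakage $\theta=L_0-L_{\rm c}(D)$, the theorem gives $\epsilon=O\big((\log\log\frac1\theta)^2/\log\frac1\theta\big)$ as $\theta\downarrow0$.

## IV. Statement of Results at the Centralized Minimum Leakage

Throughout this section, $D\ge D_{\min}$.

### A. Tight Bounds for General Distortion Measure

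**Theorem 2.** Assume (A1).

(a) Let $Z$ be constant and $\sum_kL_k=L_{\rm c}(D)$. Then $(\mathbf R,\mathbf L,D)\in\mathcal R$ if and only if some test system satisfies (6) and (8).

(b) Assume (A2) and let $L_0=L_{\rm c}(D)$. Then $(\mathbf R,L_0,D)\in\mathcal R_{\rm J}$ if and only if some test system satisfies (5), (7), and (8).

*Proof:* Sufficiency is Proposition 1. Necessity is the last statement of Theorem 1, applied in (a) with $L_0=\sum_kL_k$. ∎

The sets described by Theorem 2 may be empty, and the theorem says when. Under (A1) and (A2), separate agents with unlimited rates attain joint leakage $L_{\rm c}(D)$ exactly when some test system has
$$I(X;U|Z,Q)=L_{\rm c}(D),\qquad \mathsf D(X|U,Q)\le D.$$
If no letter-by-letter scheme matches the centralized encoder, then all block codes leak more by a positive amount per letter.

### B. Tight Bound for Binary Reconstructions With SI at Eve

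**Theorem 3.** Assume (A2), let every $P_{Y_k|X}$ be strictly positive, and let $|\hat{\mathcal X}|=2$. A tuple with $\sum_kL_k=L_{\rm c}(D)$ lies in $\mathcal R$ if and only if there are a probability vector $(\lambda_1,\dots,\lambda_m)$ and channels $P_{\hat X_k|Y_k}$ into $\hat{\mathcal X}$ such that, for all $k$,
$$R_k\ge\lambda_kI(Y_k;\hat X_k),\quad L_k\ge\lambda_kI(X;\hat X_k|Z),\quad D\ge\sum_l\lambda_l\,\mathbb E\,d(X,\hat X_l).\tag{10}$$

*Proof:* See Appendix C. Minimum leakage forces the posterior of $X$ given $(U,Q)$ to take at most two values. Two agents that are informative at the same time would produce at least three. ∎

**Corollary 1.** Let $X$ be a uniform bit and $d$ the Hamming distortion. Let $P_{Y_k|X}$ and $P_{Z|X}$ be binary symmetric, with crossover probabilities $p_k\in(0,\frac12)$ and $p_Z\in(0,\frac12]$. For $D_{\min}\le D<\frac12$,
$$L_{\rm c}(D)=h(D*p_Z)-h(D).$$
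A tuple with $\sum_kL_k=L_{\rm c}(D)$ lies in $\mathcal R$ if and only if $L_k=0$ whenever $p_k>D$, and
$$R_k\ge\frac{L_k}{L_{\rm c}(D)}\left[1-h\!\left(\frac{D-p_k}{1-2p_k}\right)\right]\quad\text{whenever }p_k\le D.$$
In particular, if $D<\min_kp_k$, the minimum total leakage is strictly larger than $L_{\rm c}(D)$.

*Proof:* See Appendix C. ∎

For example, three agents with $p_k=0.1$ can reach every distortion $D\ge0.028$. For $0.028\le D<0.1$, they must leak strictly more than a centralized encoder, whatever their rates.

### C. A Counterexample

Let $m=2$ and let $Z$ be constant. Let $X=(A_0,A_1,A_2)$ be uniform on $\{1,2\}\times\{0,1\}^2$. The observation $Y_k$ is $(A_0,A_k)$ with probability $1-\nu$, and an independent uniform letter otherwise. A reconstruction is a pair $(j,\alpha)\in\{1,2\}\times\{0,1\}$, and
$$d(X,(j,\alpha))=\mathbf 1\{j\ne A_0\}+\mathbf 1\{\alpha\ne A_j\}.$$
Assumption (A1) holds exactly when $\nu>0$. Let $\rho=1-h(1/4)$, and let $\mathcal R_{\rm in}$ be the inner bound of Proposition 1(a).

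**Proposition 2.**

(a) For $\nu=0$, we have $L_{\rm c}(\frac12)=2\rho$. The tuple with $R_k=L_k=\rho$ and $D=\frac12$ lies in $\mathcal R$ but not in $\mathcal R_{\rm in}$.

(b) There is $\gamma>0$ with the following property. For every $\delta>0$ and all sufficiently small $\nu>0$, $\mathcal R$ contains a tuple with $L_1+L_2\le L_{\rm c}(D)+\delta$ at which $L_1+L_2+D\log3$ is at least $\gamma$ below its minimum over $\mathcal R_{\rm in}$.

*Proof:* See Appendix D. Quantizing a common component jointly, and then perturbing the source, are ideas from [9]. ∎

Thus (A1) cannot be removed from Theorem 2. Moreover, the constants in Theorem 1 cannot be chosen in terms of the alphabets and $d$ alone.

## V. Conclusions and Open Problems

For a hidden discrete source, the tightness found in [14] for log-loss extends to every distortion measure on finite alphabets, provided that the total leakage is at its centralized minimum. It also extends to minimum joint leakage with confusable SI. Above this minimum, the inner bound is not tight in general. Two questions remain.

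- For per-link leakage with SI and more than two reconstruction letters, Theorem 1 gives only an outer bound. We do not know whether the layered scheme of [13] is optimal when $\sum_kL_k=L_{\rm c}(D)$.
- We do not know whether the error in Theorem 1 can be made polynomial in the excess leakage.

## Appendix A: Proof of Theorem 1

Throughout, $W$ denotes either a constant, written $\emptyset$, or $Z$.

We use one inequality repeatedly. Suppose that the pairs $(V_k,V_k')$, $k\in\mathcal S$, and the pair $(E,F)$ are mutually independent given $X^n$. Then
$$I(X^n;V_{\mathcal S}|V'_{\mathcal S},E,F)\le\sum_{k\in\mathcal S}I(X^n;V_k|V_k',F).\tag{11}$$
Indeed, $H(V_{\mathcal S}|V'_{\mathcal S},E,F)\le\sum_kH(V_k|V_k',F)$, with equality once $X^n$ is added to the conditioning. The variables $E$ and $F$ may contain letters of $X^n$ and $Z^n$.

**Lemma 1.** As the test system varies, the vector of all $r_k$, all $H(X|U_{\mathcal S},W,Q)$, and $\mathsf D(X|U,Q)$ ranges over a compact set. This set is the convex hull of the vectors obtained with constant $Q$ and $|\mathcal U_k|\le|\mathcal Y_k|$.

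*Proof:* The vector is an average over $Q$, so let $Q$ be constant. With the other test channels fixed, each coordinate is an affine function of the law of the posterior $P_{Y_k|U_k}(\cdot|U_k)$. This law is finitely supported and has mean $P_{Y_k}$. It is therefore a mixture of laws with the same mean and at most $|\mathcal Y_k|$ atoms.

Decomposing one agent at a time puts the vector in the stated hull. Conversely, time sharing attains every point of the hull. The vectors that generate it form a compact set by continuity. ∎

For a code with per-letter distortion $\bar D$, define $\bar L=\frac1nI(X^n;J|Z^n)$ and
$$\Delta_W=\frac1n\Big[\sum_{t=1}^nH(X_t|J,W^n)-H(X^n|J,W^n)\Big]\ge0.$$

**Lemma 2.** Every code satisfies $\Delta_Z\le\bar L-L_{\rm c}(\bar D)$. Under (A2), also $\Delta_\emptyset\le\kappa(\bar L-L_{\rm c}(\bar D))$.

*Proof:* Let $\tau$ be an independent uniform time index. Then $V=(J,\tau)$ is admissible in Definition 2 for the letter at time $\tau$, with distortion $\bar D$. Hence $nL_{\rm c}(\bar D)\le\sum_tI(X_t;J|Z_t)$, and
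$$n(\bar L-L_{\rm c}(\bar D))\ge\sum_tH(X_t|J,Z_t)-H(X^n|J,Z^n).$$
The right-hand side is at least $n\Delta_Z$. By the chain rule, it is also at least
$$\sum_tI(X_t;X^{t-1}|J,Z_t)\ge\frac1\kappa\sum_tI(X_t;X^{t-1}|J)=\frac{n\Delta_\emptyset}{\kappa},$$
where (4) is applied for each value of $J$. ∎

The next lemma is the main step. Random ordering and the monotonicity of conditional entropy are also the basis of the correlation-rounding arguments in [19], [20]. The difference between conditioning on past letters and conditioning on all other letters is studied in [21].

**Lemma 3.** Assume (A1). There is a constant $C_0$, depending only on $m$, $|\mathcal X|$, and $\kappa$, with the following property. Fix a code and an integer $G\ge2$, and put $\epsilon_0=C_0(\log G)/G$. Then some test system satisfies, for all $k$, all $\mathcal S$, and both choices of $W$,
$$r_k\le\tfrac1nH(J_k|X^n),\tag{12}$$
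$$H(X|U_{\mathcal S},W,Q)\le\tfrac1nH(X^n|J_{\mathcal S},W^n)+\epsilon_0,\tag{13}$$
$$\mathsf D(X|U,Q)\le\bar D+c_d\sqrt{\epsilon_0},\tag{14}$$
$$H(X|U,W,Q)\ge\tfrac1nH(X^n|J,W^n)-\epsilon_0-G^{2G-1}\Delta_W.\tag{15}$$

*Proof:* Repeating the code on independent blocks changes none of the normalized quantities. We may therefore assume that $G^{2G}$ divides $n$.

*i) Choice of Scale:* Relabel the time indices by an independent uniform permutation $\Pi$. In this proof, every entropy, mutual information, and $\mathsf D$ is conditioned on $\Pi$. Any fixed permutation of the new indices leaves these quantities unchanged, and we refer to this as symmetry.

Define
$$\eta_{\mathcal S}^W(i)=H(X_i|J_{\mathcal S},W^n,X_{i+1}^n).$$
By symmetry, and since conditioning reduces entropy, $\eta_{\mathcal S}^W(i)$ is nondecreasing in $i$. By the chain rule,
$$H(X^b|J_{\mathcal S},W^n,X_{b+1}^n)=\sum_{i=1}^b\eta_{\mathcal S}^W(i).\tag{16}$$

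Write $\eta_k=\eta_{\{k\}}^\emptyset$. The numbers $\sum_k\eta_k(nG^{-2j})$, $j\in[0:G]$, are nonincreasing and lie in $[0,m\log|\mathcal X|]$. Hence some $N=nG^{-2j}$ with $j\le G-1$ satisfies
$$\sum_k\big[\eta_k(N)-\eta_k(N/G^2)\big]\le\frac{m\log|\mathcal X|}{G}.\tag{17}$$
Put $a=N/G$, so that $n/a\le G^{2G-1}$.

*ii) Rounded Posteriors:* For $i\le N$, define
$$T_{k,i}=\Big(\big\lceil G\Pr\{X_i=x\mid J_k,X_{N+1}^n,\Pi\}\big\rceil\Big)_{x\in\mathcal X}.$$
We write $T_k^b=(T_{k,1},\dots,T_{k,b})$ and $T^b=T_{\mathcal M}^b$. Symmetry extends to expressions containing these variables, for permutations that fix every index above $N$.

The vector $T_{k,i}$ takes at most $(G+1)^{|\mathcal X|}$ values. After normalization, each of its entries is at least $G/(G+|\mathcal X|)$ times the true posterior probability. Bounding entropy by cross entropy gives
$$H(X_i|T_{k,i})\le\eta_k(N)+\log(1+|\mathcal X|/G).$$

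Let $b\le a$. Since $T_k^b$ is a function of $(J_k,X_{b+1}^n,\Pi)$, this bound and (16) give
$$I(X^b;J_k|T_k^b,X_{b+1}^n)\le\sum_{i=1}^b\big[\eta_k(N)-\eta_k(i)+\log(1+|\mathcal X|/G)\big].$$
Sum over $k$. For $i>N/G^2$, use monotonicity and (17). For the other $i$, use $\eta_k(N)-\eta_k(i)\le\log|\mathcal X|$. The pairs $(J_k,T_k^b)$ are independent given $(X^n,\Pi)$, so (11) yields
$$I(X^b;J_{\mathcal S}|T_{\mathcal S}^b,W^n,X_{b+1}^n)\le b\,\zeta_b,\tag{18}$$
where
$$\zeta_b=m\log\Big(1+\frac{|\mathcal X|}G\Big)+m\log|\mathcal X|\Big(\frac1G+\min\Big\{1,\frac{a}{Gb}\Big\}\Big).$$

Let $B$ be uniform on $[1:a]$ and independent of everything else. Then $\mathbb E\min\{1,a/(GB)\}\le(1+\ln G)/G$. Hence $\mathbb E\zeta_B\le\epsilon_0$ for large enough $C_0$.

*iii) The Test System:* Let $(X,Y,Z)$ be the letter at index $B$, and set
$$Q=(\Pi,B,X^{n\setminus B}),\qquad U_k=T_k^B.$$
The variable $Q$ is independent of this letter, and it contains $X_{N+1}^n$. Given $Q$, each $U_k$ is a function of $Y_{k,B}$ and $Y_k^{n\setminus B}$. Also given $Q$, the vectors $Y_k^{n\setminus B}$ are independent of one another and of the letter at index $B$. Thus $(Q,U)$ is a test system.

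The letters of $Y_k^n$ are independent given $X^n$. Hence, for each $b\le a$,
$$H(J_k|X^n)\ge\sum_{i=1}^nI(Y_{k,i};J_k|X^n)=nI(Y_{k,b};J_k|X^n)\ge nI(Y_{k,b};T_k^b|X^n).$$
Averaging over $b$ proves (12).

*iv) Upper Bounds on Entropy and Distortion:* For each $b\le a$,
$$\begin{aligned}
\tfrac1nH(X^n|J_{\mathcal S},W^n)
&\overset{\rm(a)}\ge\tfrac1bH(X^b|J_{\mathcal S},W^n,X_{b+1}^n)\\
&\overset{\rm(b)}\ge\tfrac1bH(X^b|T_{\mathcal S}^b,W^n,X_{b+1}^n)-\zeta_b\\
&\overset{\rm(c)}\ge\tfrac1b\sum_{i=1}^bH(X_i|T_{\mathcal S}^b,W_i,X^{n\setminus i})-\zeta_b\\
&\overset{\rm(d)}=H(X_b|T_{\mathcal S}^b,W_b,X^{n\setminus b})-\zeta_b.
\end{aligned}$$
Here (a) follows from (16) and monotonicity, (b) from (18), and (d) from symmetry. Step (c) uses the chain rule, further conditioning, and the fact that $W^{n\setminus i}$ is generated from $X^{n\setminus i}$ by independent noise. Averaging over $b$ proves (13).

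Next, (18) and the chain rule give an index $i\le b$ with $I(X_i;J|T^b,X_{i+1}^n)\le\zeta_b$. By symmetry and (2),
$$\begin{aligned}
\mathsf D(X_b|T^b,X^{n\setminus b})&=\mathsf D(X_i|T^b,X^{n\setminus i})\le\mathsf D(X_i|T^b,X_{i+1}^n)\\
&\le\mathsf D(X_i|J)+c_d\sqrt{\zeta_b}\le\bar D+c_d\sqrt{\zeta_b}.
\end{aligned}$$
Averaging over $b$ and applying Jensen's inequality proves (14).

*v) Lower Bound on Entropy:* For $b\le a$, write $I(X_b;T^b|W_b,X^{n\setminus b})=\alpha_b+\beta_b$, where
$$\alpha_b=I(X_b;T^{b-1}|W_b,X^{n\setminus b}),\qquad\beta_b=I(X_b;T_{\mathcal M,b}|T^{b-1},W_b,X^{n\setminus b}).$$

We first bound $\alpha_b$. Fix $i\in[b:N]$ and condition on $(\Pi,X^{n\setminus i})$. The pair $(X_i,Y_{k,i})$ keeps its distribution. Moreover, $T_k^{b-1}-Y_{k,i}-X_i$ is a Markov chain, because $X_{N+1}^n$ is fixed. Therefore
$$\begin{aligned}
(N-b+1)\,I(X_b;T_k^{b-1}|X^{n\setminus b})
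&\overset{\rm(a)}=\sum_{i=b}^NI(X_i;T_k^{b-1}|X^{n\setminus i})\\
&\overset{\rm(b)}\le\kappa\sum_{i=b}^NI(Y_{k,i};T_k^{b-1}|X^n)\\
&\overset{\rm(c)}\le\kappa H(T_k^{b-1})\le\kappa a|\mathcal X|\log(G+1).
\end{aligned}$$
Here (a) is symmetry, (b) is (3), and (c) holds because the $Y_{k,i}$ are independent given $X^n$. Since $N-b+1\ge(G-1)a$, (11) gives, for large enough $C_0$,
$$\alpha_b\le\frac{m\kappa|\mathcal X|\log(G+1)}{G-1}\le\epsilon_0.\tag{19}$$

In $\beta_b$, we may replace $W_b$ by $W^n$ without changing the value. Dropping $X^{a\setminus b}$ from the conditioning of the first entropy then gives
$$\beta_b\le H(T_{\mathcal M,b}|T^{b-1},W^n,X_{a+1}^n)-H(T_{\mathcal M,b}|T^{b-1},W^n,X^n).$$
Write $\eta=\eta_{\mathcal M}^W$. Summing over $b$ and using (16),
$$\sum_{b=1}^a\beta_b\le I(X^a;T^a|W^n,X_{a+1}^n)\le I(X^a;J|W^n,X_{a+1}^n)=aH(X|W)-\sum_{i=1}^a\eta(i).\tag{20}$$

The differences $\eta(n)-\eta(i)$ are nonnegative, and their sum over $i\le n$ is $n\Delta_W$. Hence
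$$\frac1a\sum_{i=1}^a\eta(i)\ge\eta(n)-\frac na\Delta_W\ge\frac1nH(X^n|J,W^n)-G^{2G-1}\Delta_W.\tag{21}$$
Finally, $H(X|U,W,Q)=H(X|W)-\frac1a\sum_b(\alpha_b+\beta_b)$. Substituting (19)–(21) proves (15). ∎

We now prove the theorem. Take a code from Definition 1 with $\delta\le1/G$. By (9) and the continuity of $L_{\rm c}$, we can choose $\delta$ so small that $\bar L-L_{\rm c}(\bar D)\le\kappa^{-1}G^{-2G}$. Lemma 2 then gives $G^{2G-1}\Delta_W\le1/G$ for both choices of $W$.

Take the test system of Lemma 3. By (11), (13), and (15),
$$\begin{aligned}
\frac1n\sum_{k\in\mathcal S}I(X^n;J_k|W^n)&\ge\frac1n\big[H(X^n|J_{\mathcal S^c},W^n)-H(X^n|J,W^n)\big]\\
&\ge I(X;U_{\mathcal S}|U_{\mathcal S^c},W,Q)-2\epsilon_0-1/G.
\end{aligned}\tag{22}$$
By (12),
$$I(X^n;J_k|Z^n)\le I(X^n;J_k)=H(J_k)-H(J_k|X^n)\le n(R_k-r_k+\delta).$$
Also, $I(X^n;J_k|Z^n)\le n(L_k+\delta)$.

Thus (22) gives (5) when $W=\emptyset$ and (6) when $W=Z$. Inequality (15) with $W=Z$ gives (7). In each case the error is at most $2\epsilon_0+(m+1)/G$. Inequality (14) gives (8) with error at most $c_d\sqrt{\epsilon_0}+1/G$. This proves the first statement for large enough $C$.

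If $L_0=L_{\rm c}(D)$, then (9) holds for every $G$. Let $G\to\infty$ and take a convergent subsequence of the vectors in Lemma 1. The limit is attained by a test system, which satisfies (5)–(8). ∎

## Appendix B: Proof of Proposition 1

We use the Berger–Tung theorem in its joint-typicality form [2], [3], [22]. If (5) holds, there are codes of rates $R_k+o(1)$, deterministic sequences $q^n$, and decoder outputs $\hat U^n$ with the following property. For a uniform time index $\tau$, the law of $(q_\tau,X_\tau,Y_{\mathcal M,\tau},Z_\tau,\hat U_{\mathcal M,\tau})$ converges to that of $(Q,X,Y,Z,U)$.

By continuity, the best letterwise reconstruction has distortion $\mathsf D(X|U,Q)+o(1)$. Moreover,
$$H(J_k|X^n)=I(Y_k^n;J|X^n)\ge n\big[H(Y_k|X)-H(Y_{k,\tau}|X_\tau,\hat U_{k,\tau},q_\tau)\big]=n(r_k-o(1)).$$
Hence
$$I(X^n;J_k)\le n(R_k-r_k+o(1)).\tag{23}$$
In the same way, $I(Z^n;J)\ge n(I(Z;U|Q)-o(1))$.

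For (a), use the rates $r_k+\min\{R_k-r_k,L_k\}$. They are at most $R_k$ and satisfy (5). By (23), the leakage on link $k$ is at most $L_k+o(1)$.

For (b), the right-hand side of (5) is supermodular in $\mathcal S$. The rates can therefore be lowered until (5) is an equality for $\mathcal S=\mathcal M$. By (11) and (23),
$$I(X^n;J|Z^n)=I(X^n;J)-I(Z^n;J)\le n\big(I(X;U|Q)-I(Z;U|Q)+o(1)\big).$$
The difference on the right equals $I(X;U|Z,Q)$. ∎

## Appendix C: Proof of Theorem 3 and Corollary 1

### A. Proof of Theorem 3

For achievability, let agent $k$ alone encode a fraction $\lambda_k$ of the letters. On that fraction, apply Proposition 1(b) with one agent.

For the converse, apply Theorem 1 with $L_0=\sum_kL_k$ to obtain a test system satisfying (5)–(8). Let $\hat X$ be an optimal reconstruction from $(U,Q)$. Then
$$L_{\rm c}(D)\le I(X;\hat X|Z)\le I(X;U,Q|Z)\le L_{\rm c}(D).$$
Thus $I(X;U,Q|\hat X,Z)=0$. Applying (4) for each value of $\hat X$ gives $I(X;U,Q|\hat X)=0$. The posterior of $X$ given $(U,Q)$ therefore takes at most two values.

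Fix $Q=q$ and discard unused letters of each $U_k$. All likelihoods $P(u_k|x,q)$ are positive, so every combination $(u_1,\dots,u_m)$ occurs. Let $\mathcal A_k$ be the set of vectors $(\log P(u_k|x,q))_{x\in\mathcal X}$, taken modulo constant vectors. The posteriors correspond one-to-one to the elements of $\mathcal A_1+\dots+\mathcal A_m$.

In a real vector space, the sum of two sets with at least two elements each has at least three elements. Hence at most one $\mathcal A_k$ has more than one element. Let $K(q)$ be its index, chosen arbitrarily if there is none. For $l\ne K(q)$, the likelihood vectors of agent $l$ are proportional to one another and sum to the all-one vector. So $U_l$ is independent of $X$ given $Q=q$.

Put $K=K(Q)$ and $\lambda_k=\Pr\{K=k\}$. Given $K=k$, the pair $(U_{\mathcal M\setminus\{k\}},Q)$ is independent of $(X,Y_k,Z)$, and $\hat X-Y_k-(X,Z)$ is a Markov chain. Let $P_{\hat X_k|Y_k}$ be the resulting channel. Constraints (5) and (6) with $\mathcal S=\{k\}$ give
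$$R_k\ge I(Y_k;U_k|U_{\mathcal M\setminus\{k\}},Q)\ge\lambda_kI(Y_k;U,Q|K=k)\ge\lambda_kI(Y_k;\hat X_k),$$
$$L_k\ge I(X;U_k|U_{\mathcal M\setminus\{k\}},Z,Q)\ge\lambda_kI(X;U,Q|Z,K=k)\ge\lambda_kI(X;\hat X_k|Z).$$
Constraint (8) gives the last inequality of (10). ∎

### B. Proof of Corollary 1

The function
$$\ell(e)=h(e*p_Z)-h(e)=\frac1{\ln2}\sum_{j\ge1}\frac{\big(1-(1-2p_Z)^{2j}\big)(1-2e)^{2j}}{2j(2j-1)}$$
is strictly convex on $[0,1]$ and strictly decreasing on $[0,\frac12]$. For $V-X-Z$ and any decision rule $\hat x(V)$,
$$I(X;V|Z)=H(Z|V)-H(X|V)=\mathbb E\,\ell\big(\Pr\{X\ne\hat x(V)|V\}\big).$$
Jensen's inequality gives $L_{\rm c}(D)\ge\ell(D)$.

The maximum a posteriori decision from $Y$, with fair tie-breaking, is a binary symmetric channel from $X$ with crossover probability $D_{\min}$. Adding independent noise raises this to $D$. Hence $L_{\rm c}(D)=\ell(D)$.

Suppose that (10) holds with $\sum_kL_k=\ell(D)$, and put $e_k=\Pr\{X\ne\hat X_k|\hat X_k\}$. Then
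$$\ell(D)=\sum_kL_k\ge\sum_k\lambda_k\mathbb E\,\ell(e_k)\ge\ell\Big(\sum_k\lambda_k\mathbb Ee_k\Big)\ge\ell(D).$$
Equality forces $L_k=\lambda_k\ell(D)$, and $e_k=D$ whenever $\lambda_k>0$.

For such $k$, we have $D=p_k*\Pr\{Y_k\ne\hat X_k\}$. Hence $p_k\le D$, and Fano's inequality gives
$$I(Y_k;\hat X_k)\ge1-h\Big(\frac{D-p_k}{1-2p_k}\Big).$$
Binary symmetric test channels attain all these values, which proves the characterization.

For the last claim, note that rates above one bit are never needed and that $\mathcal R$ is closed. The minimum total leakage is therefore attained. It cannot equal $L_{\rm c}(D)>0$ when $D<\min_kp_k$. ∎

## Appendix D: Proof of Proposition 2

For each reconstruction $\hat x$, the function $\pi_{\hat x}(x)=\frac9{32}3^{-d(x,\hat x)}$ is a probability distribution on $\mathcal X$. For any $V$, bounding $H(X|V)$ by cross entropy gives
$$\Lambda(V):=I(X;V)+\mathsf D(X|V)\log3\ge\log\tfrac94=2\rho+\tfrac12\log3.\tag{24}$$
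Equality requires $P_{X|V}=\pi_{\hat x(V)}$ for an optimal rule $\hat x(\cdot)$. In particular, $L_{\rm c}(D)\ge\log\frac94-D\log3$ for every $\nu$.

*i) Achievability for $\nu=0$:* Both agents apply the same rate-$\rho$ quantizer to $A_0^n$, with Hamming distortion $\frac14+o(1)$. We take its codewords to contain equally many ones and twos. Each agent sends half of the index bits.

Agent $k$ also quantizes $A_k$ on the $n/2$ positions where the codeword equals $k$, again with rate $\rho$ and distortion $\frac14+o(1)$. Each link then has rate $\rho$, and hence leakage at most $\rho$. The total distortion tends to $\frac12$. Together with (24), this gives $L_{\rm c}(\frac12)=2\rho$.

*ii) Failure of the Inner Bound for $\nu=0$:* Suppose that a test system has $\Lambda(U,Q)=\log\frac94$. Fix $Q=q$ and discard unused letters. Each pair $(u_1,u_2)$ that occurs has a posterior of the form
$$\pi_{(j,\alpha)}(a_0,a_1,a_2)\propto P(u_1|a_0,a_1,q)\,P(u_2|a_0,a_2,q).$$
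These posteriors are strictly positive. Hence all the likelihoods are positive, and every pair occurs.

Now $\pi_{(j,\alpha)}$ depends on $a_k$ exactly when $j=k$. Whether the product on the right depends on $a_k$ is determined by $u_k$. So $j$ is a function of $u_1$ alone and also a function of $u_2$ alone. Since every pair occurs, $j$ depends only on $q$.

It follows that $\Pr\{j\ne A_0\}=\frac12$, whereas the posteriors give $\frac14$. This is a contradiction. By Lemma 1, the minimum of $\Lambda(U,Q)$ over test systems is therefore $\log\frac94+3\gamma$ for some $\gamma>0$.

Every tuple of $\mathcal R_{\rm in}$ satisfies $L_1+L_2+D\log3\ge\Lambda(U,Q)$ for some test system. This proves (a).

*iii) Positive $\nu$:* We may assume $\delta\le\gamma$. By Lemma 1, $\Lambda$ is minimized over a compact set of test channels that does not depend on $\nu$. Its minimum is therefore continuous in $\nu$, and is at least $\log\frac94+2\gamma$ for small $\nu$.

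Fix one finite-length code from step i) whose rates and distortion satisfy
$$R_1+R_2+D\log3<\log\tfrac94+\delta.$$
Its distortion is continuous in $\nu$, so this inequality persists for small $\nu$. Repeating the code shows that the tuple with $L_k=R_k$ lies in $\mathcal R$. By (24), this tuple has $L_1+L_2\le L_{\rm c}(D)+\delta$. Its value of $L_1+L_2+D\log3$ is below $\log\frac94+\gamma$, which proves (b). ∎
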